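# The Price of Fairness under Independent Stragglers: Nearly Tight Regret–Backlog Bounds for Federated Client Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang et al. select $m$ of $N$ clients per round of federated learning (FL), minimizing the expected time of the slowest while virtual queues enforce a participation rate $\beta$. Their scheme trades regret against queue backlog. We determine how far any scheme can improve this tradeoff when clients are always available and have independent, stationary exchange times in $[0,1]$. For $N\ge5m$ and fixed load $\beta N/m$, the worst-case backlog needed for long-run regret $\varepsilon$ is $\min\{1/\varepsilon,\sqrt m\}$, up to factors polylogarithmic in $N/\varepsilon$ and an additive constant. The lower bound holds even if the scheduler knows all distributions. The upper bound is attained by an algorithm that learns them and never exceeds its backlog budget. With observed i.i.d. contexts of known law, the $\sqrt m$ cap disappears: for $N=2m$, $\beta=1/2$ and a hard budget $B\ge\ln m$, the optimal worst-case regret is $\Theta(\ln m/B)$.

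## 1 Introduction

### 1.1 Background

A synchronous FL server waits for its slowest participant. It therefore prefers fast clients, at the risk of never seeing the other clients' data. Huang et al. [1] respond by requiring a minimum participation rate $\beta$. Their algorithm, RBCS-F, records each client's shortfall in a virtual queue and weighs the queues against the round time through a parameter $V$. The stated regret bound is $N(1+\beta^2)/(2V)$ plus a vanishing learning term.

### 1.2 Motivations

As [1] observes, a large $V$ produces long queues, and long queues mean unfair treatment over any finite run. It is left open whether this is a defect of the algorithm or a property of the problem.

There is reason to suspect the algorithm. If clients are always available, the scheduler controls its queues completely, and for a known additive cost a backlog of 2 suffices for exact optimality. The objective of [1], however, is an expected maximum, so it matters which clients are selected *together*. We show that independent noise alone can make all the efficient cohorts impossible to balance over short windows.

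### 1.3 Contributions

Write $\rho=\beta N/m$ for the load. Clients are always available throughout.

1. For $N\ge5m$, we construct independent exchange times on which every policy with expected backlogs at most $B$ has long-run regret $\Omega(\rho/(B\ln^{24}N))$. This holds for $1\le B\le c\sqrt m/\ln^8N$ (Theorem 1).
2. For $N\ge2m$, we give a learning algorithm whose backlogs never exceed a given $B\ge2$. Its long-run regret is $O(\ln N/B)$. Once $B\ge C\sqrt{m\ln(N/\beta)}$, this falls to $e^{-\Omega(B^2/m)}$ (Theorem 2).
3. With observed contexts of known law and hard budgets, the bound $O(\ln N/B)$ persists. It is tight for $N=2m$, $\beta=1/2$ and every $B\ge\ln m$ (Theorem 3).

The first result is the main one. It is asymptotic, and we have not optimized its logarithms. We make no claim of computational efficiency for the algorithm.

## 2 Related Works

Li, Liu and Ji [2] combined virtual queues with combinatorial bandits for additive rewards. Xia et al. [3] applied the method to FL, scoring a cohort by its worst mean time. Patil et al. [4] bound the cumulative shortfall by a constant when one arm is played. Wu and Li [5] eventually eliminate it for additive rewards with slack. Cumulative shortfall allows old surplus to offset later neglect, whereas the queue of [1] does not. Our lower bounds concern the queue. The backlog of 2 for known additive costs follows from proportionate-fair scheduling [6].

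The $[O(1/V),O(V)]$ tradeoff is standard in Lyapunov optimization [7]. The closest lower bounds we know are the square-root laws of Berry and Gallager [8] and Neely [9]. They rely on random traffic perturbing the queues. In Theorem 1, nothing random acts on the queues.

Expected extrema of independent variables have been optimized offline [10] and learned without fairness constraints [11], [12]. The product formula for their distribution functions is standard in that work. Our learning term is cruder than the rates of [11], [12], since our subject is the term that does not vanish.

The scale $\sqrt m$ is familiar from discrepancy theory [13], [14]. We need more than a set system of high discrepancy: it must consist of the near-optimal cohorts of an independent instance, with an inverse-polylogarithmic penalty for deviating. The construction borrows the fourth moment method [15] and the expression of parity as an alternating sum of thresholds [16]. The algorithm uses Banaszczyk's signing theorem [17] and the halving argument of [18].

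## 3 Problem Formulation

### 3.1 System Model

A *cohort* is a set of $m$ clients. In round $t$, a policy chooses a cohort $S_t$ from the history, possibly at random, and observes the exchange times $\tau_{t,n}$ for $n\in S_t$. The times lie in $[0,1]$ and are independent over clients and rounds. Client $n$ has a fixed distribution function $F_n$. The expected round time is

$$f(S)=\mathbb E\max_{n\in S}\tau_{t,n}=1-\int_0^1\prod_{n\in S}F_n(x)\,dx. \tag{1}$$

After adding 1 to all times, this is the case of [1] with full availability, fixed capacities, no cold start and bounded noise.

### 3.2 Backlog and Regret

Fix $0<\beta\le m/N$ and let $x_{t,n}=\mathbf 1[n\in S_t]$. As in [1], the backlogs are

$$Z_{1,n}=0,\qquad Z_{t+1,n}=[Z_{t,n}+\beta-x_{t,n}]^+ .$$

Thus $Z_{t+1,n}$ is the largest shortfall $\sum_s(\beta-x_{s,n})$ over a possibly empty interval ending at $t$.

Let $f^*$ be the minimum of $\mathbb E f(S)$ over random cohorts with $\Pr(n\in S)\ge\beta$ for all $n$. This is the optimal long-run cost under the fairness constraint. The regret is

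$$R(T)=\frac1T\sum_{t=1}^T\mathbb E f(S_t)-f^* .$$

The letters $c,C$ denote positive absolute constants, which may change between uses. For a vector $\lambda$ indexed by clients, $\lambda(S)=\sum_{n\in S}\lambda_n$.

*Remark.* We do not use Theorem 3 of [1]. RBCS-F works with mean times, which do not determine (1). Appendix G gives a noisy four-client example on which the stated bound fails.

## 4 Construction of a Hard Instance

We build a family of *ideal* cohorts that is perfectly fair on average, although no short sequence of its members is nearly fair. We then choose exchange times that penalize any departure from the family.

### 4.1 Exchange Times from Features

**Lemma 1.** *Let $w_1,\dots,w_D>0$ sum to 1. Give each client features $|g_{n,i}|\le A/m$, where $DA\le1/5$. There are independent times in $[3/4,1]$ such that every cohort of these clients satisfies*

$$f(S)=1-\frac16\sum_{i=1}^Dw_i\exp\Big(\sum_{n\in S}g_{n,i}\Big).$$

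*Adding one such client to a nonempty set of them raises $f$ by at most $1/(4m)$.*

*Proof.* Put $b_i=2A(D+1-i)\le2/5$. Take consecutive half-open intervals of lengths $w_ie^{b_i}/6$, the last ending at 1. Their total length is at most $1/4$. Let $F_n$ be 0 before the first interval, $\exp(g_{n,i}-b_i/m)$ on the $i$-th, and 1 from time 1 onward. The exponents are nondecreasing in $i$ and lie in $[-1/m,0]$. Both claims follow from (1). ∎

Monotonicity forces $A=O(1/D)$. To keep the penalty large, we must therefore encode polynomially many cohorts with only polylogarithmically many features.

### 4.2 Ideal Cohorts

Let $d=\lceil2\log_2N\rceil+2$. Assume $m\ge Cd^{16}$, since Theorem 1 is otherwise vacuous. A *seed* is a vector $y\in\{\pm1\}^d$. Let $\mathcal A$ be the nonempty subsets of $[d]$ of size at most 3, and let $\chi_\alpha(y)=\prod_{i\in\alpha}y_i$. We write $\hat P(\alpha)$ for the coefficient of $\chi_\alpha$ in a polynomial $P$, and $\circ$ for the coordinatewise product.

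A *group* consists of $m$ *slots* of four clients each. Every seed picks one client from every slot, giving an ideal cohort $\mathcal C_y$. Leader slots will force a cheap cohort to spell out a seed. Follower slots will create the imbalance.

**Leaders.** Each $\alpha\in\mathcal A$ with $|\alpha|\ge2$ defines a *gate*, the triple $(\{\min\alpha\},\ \alpha\setminus\{\min\alpha\},\ \alpha)$. There are $\Gamma\le d^3$ gates. Give each $r=\lfloor m/(2\Gamma)\rfloor$ slots, for a total of $m_L\in[m/4,m/2]$.

The four clients of a slot carry the signs $(a,b,ab)$, with $a,b=\pm1$, on the three sets of their gate. The seed $y$ picks the client whose signs agree with $\chi(y)$.

**Followers.** The other $m_F=m-m_L$ slots are drawn independently. Write $y=(s,g,z)$ with $z\in\{\pm1\}^{d-2}$. For one slot, draw fair bits $\xi_I\in\{0,1\}$ and set

$$q(z)=\sum_{I\subseteq[d-2],\,|I|\le2}\xi_I\prod_{i\in I}\frac{1-z_i}2\ \in\{0,\dots,Q\}.$$

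Here $Q\le d^2-2$ is the number of terms. Draw uniform shifts $z^+,z^-\in\{\pm1\}^{d-2}$ and a uniform threshold $\theta\in\{-\frac12,\frac12,\dots,Q+\frac12\}$. Define

$$p(y)=s\,\big(q(z\circ z^{s})-\theta\big),\qquad P_{a,b}(y)=a\,p(y)+(Q+1)(bg-1).$$

The slot's four clients carry the polynomials $P_{a,b}$, with $a,b=\pm1$. We write $P_n$ for the polynomial of client $n$. The seed picks the client with $a=\operatorname{sign}p(y)$ and $b=g$. Expanding $p$ with the indicators $(1\pm s)/2$ shows that $\deg P_n\le3$ and

$$\|\hat P_n\|_1\le6d^2,\qquad P_n(y)\ge\tfrac12\ \text{ if }n\in\mathcal C_y,\qquad P_n(y)\le-\tfrac12\ \text{ otherwise}. \tag{2}$$

For a uniform seed, $\Pr(p>0)=\frac12\Pr(q>\theta)+\frac12\Pr(q<\theta)=\frac12$. Hence every follower, like every leader, lies in $\mathcal C_y$ for exactly a quarter of the seeds.

Let $M_\alpha(y)$ be the average of $\hat P_n(\alpha)$ over the followers in $\mathcal C_y$.

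**Lemma 2.** *The follower slots can be fixed so that the following hold.*

*(a) There are numbers $\bar M_\alpha$ such that, for every $y$,*
$$\sum_{\alpha\in\mathcal A\cup\{\emptyset\}}|M_\alpha(y)-\bar M_\alpha\chi_\alpha(y)|\le12d^4/\sqrt m .$$

*(b) For any $J\le m/(512d^3)$ seeds $y_1,\dots,y_J$, with repeats allowed, the counts $I_n=|\{i:n\in\mathcal C_{y_i}\}|$ satisfy*
$$\sum_n|I_n-J/4|\ge\frac{m\sqrt J}{128d^2}.$$

*Proof.* See Appendix A. ∎

### 4.3 Penalizing the Other Cohorts

Let $r_\alpha\ge r$ count the leader slots whose gate includes $\alpha$. The weights $\pi_\alpha=r_\alpha/(3m_L)$ sum to 1 and are at least $1/(3d^3)$. Put

$$\eta=\frac1{40d^6},\qquad\kappa=\frac1{10^5d^8},\qquad\psi(u)=\frac{\cosh(\eta u)-1}{\eta^2}.$$

The function $\psi$ is even, vanishes at 0, and has $1\le\psi''\le1.01$ on $[-4d^3,4d^3]$. Assign features and multipliers as follows.

- A leader has $h_{n,\alpha}=(\text{its sign on }\alpha)/r_\alpha$ on its gate and 0 elsewhere. Its multiplier is $\lambda_n=1/(3m_L)$.
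- A follower has $h_{n,\alpha}=\kappa\hat P_n(\alpha)/(\pi_\alpha m_F)$ and $\lambda_n=-\kappa\psi'(1)\hat P_n(\emptyset)/m_F$.

For every client,

$$|h_{n,\alpha}|\le4d^3/m,\qquad\sum_\alpha\pi_\alpha|h_{n,\alpha}|\le4/m,\qquad|\lambda_n|\le2/m. \tag{3}$$

Define $u(S)=\sum_{n\in S}h_n$ and

$$\Psi(u)=\sum_{\alpha\in\mathcal A}\pi_\alpha\psi(u_\alpha),\qquad G(S)=\Psi(u(S))-\lambda(S),\qquad G^*=\max_yG(\mathcal C_y).$$

**Lemma 3.** *Every subset $S$ of the group has a seed $y$ with*
$$G(S)\le G(\mathcal C_y)-\frac{\kappa}{4m}|S\triangle\mathcal C_y|.$$
*Moreover, $G(\mathcal C_y)\ge G^*-48\kappa d^4/\sqrt m$ for every $y$.*

*Proof.* See Appendix B. ∎

Now take $L=\lfloor(N-m)/(4m)\rfloor$ copies of the group, and call their clients *slow*. For $N\ge5m$ we have $N/(10m)\le L\le N/(4m)$. The remaining clients, at least $m$ of them, have time 0.

Let $\operatorname{dist}(S)$ be the least symmetric difference between the slow part of $S$ and either the empty set or an ideal cohort of some group. Put

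$$\gamma=\kappa\eta^2/48,\qquad\zeta=192\gamma d^4/\sqrt m .$$

**Lemma 4.** *There are independent times and prices $\varpi_n$, lying in $[\frac1{2m},\frac1m]$ for slow clients and equal to 0 otherwise, such that*

$$f(S)\ge\varpi(S)+\frac\gamma m\operatorname{dist}(S)\ \text{ for every cohort},\qquad f(S)\le\varpi(S)+\zeta\ \text{ for every ideal cohort}.$$

*Proof.* See Appendix C. ∎

### 4.4 The Lower Bound

**Theorem 1.** *Let $N\ge5m$ and $0<\beta\le m/N$. There is an instance such that, for every $1\le B\le c\sqrt m/\ln^8N$ and every $T$, any policy with $\mathbb EZ_{t,n}\le B$ for all $n$ and $t\le T+1$ has*

$$R(T)\ge\frac{c\rho}{B\ln^{24}N}-\frac{2NB}{mT}.$$

*The policy may know $T$ and all the distributions.*

*Proof.* See Appendix D. ∎

*Remark.* All slow clients share one nominal time and exceed it with probability at most $1/m$. They differ only in how these rare delays are distributed. Spare capacity does not remove the obstacle, since $\rho$ may be any constant below 1.

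## 5 Algorithms and Analysis

### 5.1 Algorithm Design

The algorithm alternates between following an optimal plan and repairing the resulting imbalance. Each round has a target rate vector summing to $m$. The *lag* $D_n$ of a client is its cumulative target minus its number of selections. We need two rounding facts.

**Lemma 5.** *(a) If $z\in[0,1]^N$ sums to $m$, then for every $J$ there are $J$ cohorts such that, for all $i\le J$, the first $i$ contain each client $n$ within 1 of $iz_n$ times.*

*(b) For any distribution $\mu$ on cohorts, any $\hat f$ with values in $[0,1]$, and any $K$, there are cohorts $S_1,\dots,S_K$ with the following property. Each prefix sum of the vectors $(\mathbf 1_{S_t},\hat f(S_t))$ is within $C\sqrt{m\ln(NK)}$ of its mean under $\mu$, in every coordinate.*

*Proof.* See Appendix E. ∎

**Algorithm 1 (Track and Repair).** The inputs are a budget $B\ge20$, a length $K$, and a mode, *sampled* or *ordered*. Set $\Delta=B/2-5$ and $J=\lceil3(\Delta+2)/\beta\rceil$. Repeat the following epoch, where $t_0$ counts the rounds already played.

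1. **Estimate.** Let $k\ge1$ be the largest power of two not exceeding $\beta t_0-B$. Define $\hat f$ by (1) from each client's first $k$ observations. If there is no such $k$, set $\hat f=0$.
2. **Plan.** Choose $\mu$ minimizing $\mathbb E_\mu\hat f$ subject to marginals $r_n\ge\beta$. Put $b_n=(r_n+m/N)/2$, $w_n=\min\{r_n,b_n\}$ and $\Delta_n=\Delta w_n/\beta$.
3. **Track**, with target $r$, for $\min\{K,t_0+1\}$ rounds. In sampled mode, draw cohorts independently from $\mu$. In ordered mode, use Lemma 5(b). Stop early if some lag has moved by more than $\Delta_n$ during this step.
4. **Repair**, with target $b$, for $J$ rounds. Use Lemma 5(a) with $z=b+D/J$, where $D$ is the lag at the start of this step.

### 5.2 Theoretical Analysis

#### 5.2.1 Regret and Fairness Guarantee

**Theorem 2.** *Let $N\ge2m$, $0<\beta\le m/N$ and $B\ge2$. There is a policy that does not know the distributions, always keeps $Z_{t,n}\le B$, and satisfies*

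$$R(T)\le C\left(\frac{\ln N}B+\frac N{\sqrt{\beta T}}+\frac{B\ln(2T)}{\beta T}\right).$$

*If $B\ge C\sqrt{m\ln(N/\beta)}$, the term $\ln N/B$ can be replaced by $e^{-cB^2/m}$.*

*Proof.* See Appendix E. ∎

For known $f$, the proof uses only $0\le f\le1$. At fixed load and in the range of Theorem 1, independent times are therefore as hard as arbitrary bounded set costs, up to logarithms.

#### 5.2.2 Impact of the Backlog Budget

For an instance, take the infimum of those $B$ for which some policy has $\sup_{t,n}\mathbb EZ_{t,n}\le B$ and $\limsup_TR(T)\le\varepsilon$. Let $B^*(\varepsilon)$ be the supremum of this quantity over instances.

**Corollary 1.** *For $N\ge5m$ and $0<\varepsilon\le1$,*

$$\frac{c\rho}{\ln^{24}N}\min\Big\{\frac1\varepsilon,\sqrt m\Big\}-1\ \le\ B^*(\varepsilon)\ \le\ C\min\Big\{\frac{\ln N}\varepsilon,\sqrt{m\ln\frac N{\beta\varepsilon}}\Big\}.$$

*Proof.* The upper bound is Theorem 2. The lower bound is trivial unless its first term is at least 1. In that case, apply Theorem 1 with $B$ equal to that term, taking the present $c$ small enough. ∎

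So at fixed load, the regret level $N(1+\beta^2)/(2V)$ of [1] requires, and can be reached with, a backlog of about $\min\{V/N,\sqrt m\}$.

#### 5.2.3 Impact of Contexts

The model of [1] also reveals CPU ratios and bandwidths before each decision. Suppose the scheduler sees an i.i.d. context $\omega_t$ from a finite set and pays $f(\omega_t,S_t)\in[0,1]$. Both $f$ and the context law are known. The benchmark $f^*$ now ranges over context-dependent random cohorts with overall marginals at least $\beta$.

**Theorem 3.** *For $N\ge2m$ and $B\ge2$, some policy always keeps $Z_{t,n}\le B$ and has $\limsup_TR(T)\le C\ln N/B$.*

*Conversely, for $m\ge2$, $N=2m$ and $\beta=1/2$, there is a noiseless instance on which, for every $B\ge\ln m$, any policy that always keeps $Z_{t,n}\le B$ has $\liminf_TR(T)\ge c\ln m/B$.*

*Proof.* See Appendix F. ∎

## 6 Conclusion and Future Prospect

The tension between efficiency and backlog noted in [1] belongs to the problem. For always-available clients with independent times, $N\ge5m$ and fixed load, the worst-case regret is about $1/B$ until $B$ reaches about $\sqrt m$, and then it falls exponentially. Observed contexts can remove the second regime.

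The exact logarithmic factors remain open. So does the tradeoff for parametric noise, such as Gaussian times with unequal variances. Our upper bounds do not cover random availability or cold starts.

## Appendix A: Proof of Lemma 2

We show that each part fails with probability less than $1/2$.

**(a)** The law of a slot's set of four polynomials is invariant under every substitution $y\mapsto y\circ y'$:

- A shift of $z$ is absorbed by $z^\pm$.
- Flipping $g$ exchanges the two values of $b$.
- Flipping $s$ negates $p$ and exchanges $z^+$ with $z^-$.

Hence $\mathbb EM_\alpha(y)=\bar M_\alpha\chi_\alpha(y)$, where $\bar M_\alpha=\mathbb EM_\alpha(1,\dots,1)$.

Fix $y$ and signs $\sigma_\alpha$. By (2), $\sum_\alpha\sigma_\alpha M_\alpha(y)$ is an average of $m_F\ge m/2$ independent variables in $[-6d^2,6d^2]$. By Hoeffding's inequality, it exceeds its mean by $12d^4/\sqrt m$ with probability at most $e^{-d^4}$. There are at most $2^{d^3+1}$ pairs $(y,\sigma)$, so a union bound suffices.

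**(b)** Fix seeds $y_i=(s_i,g_i,z_i)$. Choose $b$ so that $E=\{i:g_i=b\}$ has size at least $J/2$. For one random slot, put $q_i=q(z_i\circ z^{s_i})$. The counts of its clients $(+,b)$ and $(-,b)$ differ by

$$Y_\theta=\sum_{i\in E}s_i\operatorname{sign}(q_i-\theta).$$

For an integer $v$, we have $Y_{v-1/2}-Y_{v+1/2}=2\sum_{i\in E}s_i\mathbf 1[q_i=v]$. Taking the alternating sum over $v$ gives

$$|X|\le\sum_\theta|Y_\theta|,\qquad\text{where }X=\sum_{i\in E}s_i(-1)^{q_i}. \tag{4}$$

The signs $(-1)^{q(w)}$ are uniform and four-wise independent. Indeed, in binary coordinates $q\bmod2$ is a uniform polynomial of degree at most 2 over $\mathbb F_2$. Given distinct $w_1,\dots,w_4$, one affine function is 1 at $w_1$ and 0 at $w_2,w_3$. Another is 1 at $w_1$ and 0 at $w_4$. Their product isolates $w_1$, so evaluation at four points is surjective.

Since $2^{d-2}\ge J^2$, with probability at least $3/4$ no two points $z_i\circ z^{s_i}$ with opposite $s_i$ coincide. Condition on such shifts. Then $X=\sum_wc_w(-1)^{q(w)}$ for integers $c_w$ with $\sum_w|c_w|=|E|$. Thus $\mathbb EX^2\ge J/2$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. By the Paley–Zygmund inequality, $|X|\ge\sqrt J/2$ with conditional probability at least $1/12$.

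The threshold $\theta$ is independent and uniform on at most $d^2$ values. So (4) gives

$$\mathbb E\min\{1,2|Y_\theta|/\sqrt J\}\ge\frac1{16d^2}.$$

By Chernoff's bound, the sum of these truncated variables over the follower slots is at least $m/(64d^2)$, except with probability $e^{-m/(256d^2)}$. This implies the claimed inequality, because a slot contributes at least $|Y_\theta|$ to $\sum_n|I_n-J/4|$. There are at most $2^{1+m/(512d^2)}$ seed sequences, and a union bound finishes the proof. ∎

## Appendix B: Proof of Lemma 3

Split $u(S)=\ell+w$ into its leader and follower parts. Subscripts $L$ and $F$ denote the corresponding parts of a set. By (2), $|w_\alpha|\le72\kappa d^5\le10^{-3}d^{-3}$.

**Leaders.** Let $k_e$ be the number of clients selected from leader slot $e$, and $v_e$ the sum of their sign triples. Then $\ell_\alpha$ is the average of $v_{e,\alpha}$ over the $r_\alpha$ relevant slots. Strong convexity gives

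$$\Psi(\ell)\le\frac1{3m_L}\sum_e\sum_{\alpha\in e}\Big[\psi(v_{e,\alpha})-\tfrac12(v_{e,\alpha}-\ell_\alpha)^2\Big].$$

For $k_e=0,1,2,3,4$, the sum $\sum_{\alpha\in e}\psi(v_{e,\alpha})$ equals $0,\ 3\psi(1),\ \psi(2),\ 3\psi(1),\ 0$ respectively. Since $\psi(1)\ge1/2$ and $\psi(2)\le2.02$, it is at most

$$3\psi(1)+(k_e-1)-\tfrac13\mathbf 1[k_e\ne1].$$

Let $\sigma_\alpha=\operatorname{sign}\ell_\alpha$, with $\operatorname{sign}0=1$. Call a slot *good* if $k_e=1$ and $v_e$ agrees with $\sigma$. Let $n_0$ count the other slots. Any of these with $k_e=1$ has $|v_{e,\alpha}-\ell_\alpha|\ge1$ for some $\alpha$. Therefore

$$\Psi(\ell)-\lambda(S_L)\le\psi(1)-\frac13-\frac{n_0}{9m_L}.$$

Set $y_i=\sigma_{\{i\}}$, $\mathcal C=\mathcal C_y$ and $\chi=\chi(y)$. Let $\delta$ be the fraction of leader slots on which $S$ and $\mathcal C$ differ.

If $n_0<r$, every gate has a good slot. Induction on $|\alpha|$ then gives $\sigma=\chi$, so $\delta\le n_0/m_L$. If $n_0\ge r$, then $\delta\le1\le\Gamma n_0/m_L$. In both cases,

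$$\Psi(\ell)-\lambda(S_L)\le\Psi(\chi)-\lambda(\mathcal C_L)-\frac\delta{9d^3}. \tag{5}$$

**Interaction.** Since $|v_{e,\alpha}-\chi_\alpha|\le3$, we have $\sum_\alpha\pi_\alpha|\ell_\alpha-\chi_\alpha|\le3\delta$. The bound on $\psi''$ gives

$$\Psi(\ell+w)-\Psi(\ell)-\Psi(\chi+w)+\Psi(\chi)\le3.03\,\delta\,\|w\|_\infty\le\frac\delta{18d^3}. \tag{6}$$

**Followers.** Write $u(\mathcal C)=\chi+w^*$. Between $\chi_\alpha+w_\alpha$ and $\chi_\alpha+w^*_\alpha$, the derivative $\psi'$ is within $1.01\cdot10^{-3}d^{-3}$ of $\psi'(1)\chi_\alpha$. By the mean value theorem and (2), there are errors $|\epsilon_n|\le1/4$ such that

$$\begin{aligned}&\Psi(\chi+w)-\Psi(\chi+w^*)-\lambda(S_F)+\lambda(\mathcal C_F)\\&\qquad=\frac\kappa{m_F}\sum_{\text{followers }n}\big(\mathbf 1_S(n)-\mathbf 1_{\mathcal C}(n)\big)\big(\psi'(1)P_n(y)+\epsilon_n\big)\ \le\ -\frac\kappa{4m}|S_F\triangle\mathcal C_F|.\end{aligned}\tag{7}$$

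Add (5)–(7) and use $|S_L\triangle\mathcal C_L|\le4m\delta$. This proves the first claim.

For the second,

$$G(\mathcal C_y)=\sum_\alpha\pi_\alpha\,\psi\Big(\chi_\alpha(y)+\frac{\kappa M_\alpha(y)}{\pi_\alpha}\Big)-\frac13+\kappa\psi'(1)M_\emptyset(y).$$

Replace each $M_\alpha(y)$ by $\bar M_\alpha\chi_\alpha(y)$. Since $|\psi'|\le2$ on the relevant range, Lemma 2(a) bounds the change by $24\kappa d^4/\sqrt m$. The resulting expression does not depend on $y$, because $\psi$ is even. ∎

## Appendix C: Proof of Lemma 4

Give the groups distinct labels in $\{\pm1\}^d$. Let $o_{n,j}$ be coordinate $j$ of the label of client $n$, and $o_j(S)$ its average over $S$. Put $A=4\eta d^3=1/(10d^3)$. Apply Lemma 1 to the slow clients with these features:

- $\pm\eta h_{n,\alpha}$ for $\alpha\in\mathcal A$, each with weight $\pi_\alpha/4$;
- $\pm Ao_{n,j}/m$ for $j\in[d]$, each with weight $1/(4d)$.

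There are at most $2d^3$ features, and (3) verifies the hypothesis. For slow clients, set

$$\varpi_n=\frac1m\Big(1-\frac{1+\cosh A+\eta^2G^*}{12}\Big)-\frac{\eta^2\lambda_n}{12}.$$

As $|G^*|\le3$, these prices lie in $[\frac1{2m},\frac1m]$. Every cohort of slow clients satisfies

$$f(S)-\varpi(S)=\frac{\eta^2}{12}\big(G^*-G(S)\big)+\frac1{12d}\sum_j\big(\cosh A-\cosh(Ao_j(S))\big). \tag{8}$$

**One group.** The last sum vanishes, and Lemma 3 gives both claims.

**Several groups.** Suppose a fraction $\nu$ of $S$ lies outside its best-represented group. Replace those clients by members of that group, obtaining $S'$. By (3), $|G(S)-G(S')|\le37d^3\nu$.

The quantity $(1-|o_j(S)|)/2$ is the fraction of $S$ in the minority on coordinate $j$. Clients never in a minority share one label, so these fractions sum to at least $\nu$. Also $\cosh A-\cosh(Ao)\ge A^2(1-|o|)/2$ for $|o|\le1$. The last term of (8) is therefore at least $16d^5\nu\cdot\eta^2/12$.

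Thus $f-\varpi$ is larger at $S$ than at $S'$ by at least $(16d^5-37d^3)\nu\eta^2/12\ge2\gamma\nu$. Since $\operatorname{dist}(S)\le\operatorname{dist}(S')+2\nu m$, the bound follows.

**Fewer than $m$ slow clients.** With none, both sides are zero. Otherwise, discard the clients of time 0 and add slow clients until there are $m$. Each addition lowers $f-\varpi$ by at least $1/(4m)\ge\gamma/m$ and changes $\operatorname{dist}$ by at most 1. ∎

## Appendix D: Proof of Theorem 1

**The benchmark.** Choose each group with probability $4\beta$ and use a uniform seed. With the remaining probability, choose a uniform cohort of time-0 clients. Slow clients have rate exactly $\beta$. The others have rate $(1-4\beta L)m/(N-4mL)\ge\beta$. By Lemma 4,

$$f^*\le\beta\sum_n\varpi_n+4\beta L\zeta .$$

Let $U_{t,n}=Z_{t+1,n}-Z_{t,n}-\beta+x_{t,n}\ge0$ be the service that the queue discards. Over any interval,

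$$\sum_t(x_{t,n}-\beta)=\sum_tU_{t,n}+Z_{\rm start,n}-Z_{\rm end,n}. \tag{9}$$

Put $W_t=\operatorname{dist}(S_t)+\sum_{n\text{ slow}}U_{t,n}$. Lemma 4 and (9) yield

$$TR(T)\ge\frac\gamma m\sum_{t=1}^T\mathbb EW_t-4LB-4\beta L\zeta T. \tag{10}$$

**One window.** Let $K=\lceil2^{26}B^2d^4\rceil$ and $H=\lceil K/(8\beta)\rceil\le K/(4\beta)$. For small enough $c$, the hypothesis on $B$ ensures that

$$K\le m/(512d^3),\qquad\zeta\le4\gamma B/K.$$

In a window of $H$ rounds, replace each $S_t$ by an ideal or empty set attaining $\operatorname{dist}(S_t)$. Let $I_n$ be the resulting counts. Consider a group that is used $J$ times, and put $\Sigma=\sum_n|I_n-\beta H|$ over its clients.

Its counts sum to $mJ$, so $\Sigma\ge m|J-4\beta H|$, where $4\beta H\in[K/2,K/2+1]$. There are two cases.

- If $J\notin[K/4,K]$, then $\Sigma\ge mK/4\ge16mB$.
- Otherwise, Lemma 2(b) gives $32mB\le\sum_n|I_n-J/4|\le\Sigma+m|J-4\beta H|\le2\Sigma$.

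So $\Sigma\ge16mB$ for every group, on every sample path. Summing over groups and using (9),

$$16LmB\le\sum_{t\in\text{window}}W_t+\sum_{n\text{ slow}}(Z_{\rm start,n}+Z_{\rm end,n}).$$

The last sum has expectation at most $8LmB$. Each window therefore contributes at least $8LmB$ to $\sum_t\mathbb EW_t$.

**Conclusion.** Using $\lfloor T/H\rfloor$ disjoint windows in (10),

$$R(T)\ge L\Big(\frac{8\gamma B}H-4\beta\zeta-\frac{5B}T\Big)\ge\frac{16\gamma\beta LB}K-\frac{5LB}T.$$

Finally, $\beta L\ge\rho/10$, $L\le N/(4m)$, $\gamma\ge cd^{-20}$ and $d=O(\ln N)$. ∎

## Appendix E: Proofs of Lemma 5 and Theorem 2

**Lemma 5(a).** Consider variables $x_{t,n}\in[0,1]$. Require each round to sum to $m$, and each client's first $i$ entries to sum to a value between $\lfloor iz_n\rfloor$ and $\lceil iz_n\rceil$. The constraints form two laminar families, so their matrix is totally unimodular. The point $x_{t,n}=z_n$ is feasible, and hence so is an integer point. This is the argument behind [6]. ∎

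**Lemma 5(b).** By [17], any $k$ vectors in $\mathbb R^q$ of Euclidean norm at most 1 can be signed so that all prefix sums have maximum norm at most $C\sqrt{\ln(2kq)}$.

Choose a multiset of $2^h$ cohorts whose mean vector is within $1/K$ of that of $\mu$, and give a copy to each round. When each round holds $2^i$ cohorts, pair them within rounds. Sign the pair differences, listed by round, and keep from each pair the member its sign indicates.

The differences have norm at most $\sqrt{2m+1}$. So every prefix sum of round means moves by at most $C2^{-i}\sqrt{m\ln(NK2^i)}$. Sum over $i=h,\dots,1$. ∎

**Theorem 2.** For the first bound with $B<40\ln N$, serve the clients in cyclic order, $m$ at a time. The backlog is at most 2 and the regret at most 1. In all other cases $B\ge20$, so $\Delta\ge B/4$, and we use Algorithm 1.

*Backlog.* The lags sum to zero. Assume inductively that $|D_n|\le1$ at the start of an epoch. Since $w_n\ge\beta$, during tracking we have

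$$|D_n|\le\Delta_n+2\le(\Delta+2)w_n/\beta\le Jb_n/3.$$

As $b_n\le3/4$, the repair vector is admissible. After $i$ repair rounds, the lag is within 1 of $(1-i/J)$ times its value before the repair. Thus $|D_n|\le\Delta_n+3$ throughout the epoch, and $|D_n|\le1$ at its end.

Take an interval of $l$ rounds inside one epoch, in which $n$ is selected $X$ times. All its targets are at least $w_n$, so

$$\beta l-X\le\frac\beta{w_n}(w_nl-X)\le\frac\beta{w_n}(D_n^{\rm end}-D_n^{\rm start}).$$

This is at most $2\Delta+6$, and at most $\Delta+4$ if one endpoint is an epoch boundary. A run of whole epochs has shortfall at most 2. Every interval therefore has shortfall at most $2\Delta+10=B$. In particular, the observations needed in Step 1 exist.

*Choice of $K$.* In sampled mode, take $K=\lfloor\Delta^2/(24\beta\ln N)\rfloor$. We have $r_n\le2w_n$ and $\Delta_n\ge10\ln N$. By Bernstein's maximal inequality, client $n$ causes an early stop with probability at most

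$$2\exp\Big(-\frac{\Delta_n^2}{2Kr_n+2\Delta_n/3}\Big)\le2N^{-3}.$$

In ordered mode, take $K=\lfloor N^{-1}e^{c\Delta^2/m}\rfloor$, with $c$ so small that the error in Lemma 5(b) is at most $\Delta$. Then there is no early stop.

In either mode, an epoch tracks for its full length with conditional probability at least $1/2$. Such an epoch lasts at least $K$ rounds or doubles $t_0+1$. The expected number of epochs begun by round $T$ is thus at most $2(T/K+\log_2T+2)$.

*Estimation.* Let $E_t=\max_S|\hat f(S)-f(S)|$ for the estimate used in round $t$. By (1), $E_t\le\sum_n\int_0^1|\hat F_n-F_n|$. For a fixed sample size $k$, this sum has expectation at most $N/(2\sqrt k)$.

A tracking round has $t\le2t_0+1$, so $t\ge8B/\beta$ implies $k\ge\beta t/8$. Summing over all such powers of two gives

$$\mathbb E\big[E_t\,\mathbf 1[t\text{ is a tracking round}]\big]\le CN/\sqrt{\beta t}.$$

*Regret.* A sampled round has conditional expected cost at most $f^*+2E_t$. Ordered rounds satisfy the same bound in total, up to an extra $\Delta$ per epoch. Repair costs at most $J$ per epoch. Since $J+\Delta\le CB/\beta$,

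$$R(T)\le C\Big(\frac B{\beta K}+\frac N{\sqrt{\beta T}}+\frac{B\ln(2T)}{\beta T}\Big).$$

In sampled mode, $B/(\beta K)\le C\ln N/B$. In ordered mode, it is at most $C(BN/\beta)e^{-cB^2/m}$. When $B\ge C\sqrt{m\ln(N/\beta)}$, the prefactor is absorbed by halving $c$. ∎

## Appendix F: Proof of Theorem 3

For the upper bound, use cyclic order if $B<40\ln N$. Otherwise run sampled mode with the optimal context-dependent plan. Each client's selections during tracking are still i.i.d. Bernoulli variables, so Appendix E applies with no estimation error.

For the lower bound, split the clients into $m$ pairs. In every round, an independent observed fair coin for each pair gives one member time 0 and the other time 1. After the unit shift, these correspond to CPU ratios 1 and $1/2$ in [1]. Selecting the fast members is fair in the long run, so $f^*=0$.

For even $K$ and an integer $0\le x\le K/8$, [19] gives

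$$\Pr\big(\mathrm{Bin}(K,\tfrac12)\le K/2-x\big)\ge\tfrac1{15}e^{-16x^2/K}.$$

Take $x=\lceil2B\rceil$, and let $K$ be the least even integer at least $16x^2/\ln m$. Since $B\ge\ln m$, we have $x\le K/8$.

Consider a window of $K$ rounds. By independence across pairs, with probability at least $1-e^{-1/15}$ some client is fast in at most $K/2-2B$ of them. It must be selected at least $K/2-B$ times, so at least $B$ rounds cost 1. The long-run regret is therefore at least $(1-e^{-1/15})B/K\ge c\ln m/B$. ∎

## Appendix G: RBCS-F under Noisy Exchange Times

Take $N=4$, $m=2$, $\beta=0.1$, $V\ge40$ and confidence parameter $\delta=0.01$. Two *noisy* clients have times uniform on $\{1,2\}$, and two *steady* clients have time 1.6. The noisy pair costs 1.75, a mixed pair 1.8, and the steady pair 1.6. Hence $f^*\le1.615$.

With probability at least 0.96, the confidence bounds in Lemma 1 of [1] hold for all four clients. On that event, the noisy clients' estimates never exceed 1.5. By [20, Lemma 11], a steady client is selected with an estimate below 1.55 in only $o(T)$ rounds.

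In any other round that uses a steady client, RBCS-F prefers its cohort to the noisy pair. So some selected steady client has backlog at least $V/40\ge1$. Each client can be served with such a backlog at most $\beta T$ times. The noisy pair is therefore used in at least $0.8T-o(T)$ rounds, and

$$\liminf_TR(T)\ge0.96\cdot0.8\cdot0.15-0.015>0.1 .$$

The bound stated in Theorem 3 of [1] tends to $2.02/V<0.06$. ∎
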